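# On the Optimal Speed of Iterative Methods under Kantorovich's Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—When Kantorovich's constant $h$ reaches $1/2$, the guaranteed convergence of Newton's method becomes linear. The same happens to Super Halley's method and to the family built on it. We show that the geometry of the space decides whether this loss can be avoided. In $\ell_1$, Newton's method has exactly the smallest worst-case error among all deterministic methods, for every $h\le 1/2$ and every number of evaluations, even if derivatives of all orders are supplied. In Hilbert spaces, in $L_q$ with $1<q<\infty$, and in finite-dimensional normed spaces, a new method reaches accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ evaluations, uniformly in $h\le 1/2$, and this order is optimal. The constant is absolute in Hilbert spaces, depends on $q$ in $L_q$, and is at most proportional to the dimension in the last case. Only Kantorovich's hypotheses are assumed, so the root may be singular and no second derivative need exist. Arithmetic is exact throughout.**

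***Index Terms*—Nonlinear equations, Newton–Kantorovich theorem, Super Halley's method, Singular roots, Optimal methods, Uniform convexity**

## I. Introduction

The basic guarantee for the iterative solution of an equation $f(x)=0$ from a given point $x_0$ is the theorem of Kantorovich [1]–[3]. If $f'(x_0)^{-1}f'$ has Lipschitz constant $\omega$, the substitution $F(x)=\omega f'(x_0)^{-1}f(x_0+x/\omega)$ puts its hypotheses in the following form.

Let $X\neq\{0\}$ be a real Banach space and let $0<h\le 1/2$. Let $\Omega$ be the closed ball with centre $0$ and radius $t^*=1-\sqrt{1-2h}$. We write $\mathcal K(X,h)$ for the class of $X$-valued maps $F$, Fréchet differentiable near $\Omega$, such that

$$F'(0)=I,\qquad \|F(0)\|\le h,\qquad \|F'(x)-F'(y)\|\le\|x-y\|\quad(x,y\in\Omega). \tag{1}$$

Kantorovich's theorem states that such a map has exactly one zero $\alpha$ in $\Omega$. It also states that Newton's iterates

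$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k),\qquad x_0=0,$$

are defined, stay in $\Omega$, and satisfy $\|x_k-\alpha\|\le t^*-t_k$. Here $t_k$ increases to $t^*$ and is given by

$$t_0=0,\qquad t_1=h,\qquad t_{k+1}-t_k=\frac{(t_k-t_{k-1})^2}{2(1-t_k)}. \tag{2}$$

This bound is sharp for Newton's method [4]. For $h=1/2$ it equals $2^{-k}$.

Many third-order methods have been designed to improve on Newton's, among them Super Halley's method [5]. For scalar equations, Barrada, Benkhouya, Lahmer and Chana [6] extended it to the family (Bp):

$$x_{k+1}=x_k-V_p(L_k)\frac{f(x_k)}{f'(x_k)},\qquad V_0(L)=\frac{2-L}{2(1-L)},\qquad V_{p+1}(L)=1+\frac L2V_p(L)^2, \tag{3}$$

where $L_k=f(x_k)f''(x_k)/f'(x_k)^2$. Under monotonicity assumptions they proved that the speed improves with $p$. They also observed that the local order is a poor guide to the total number of steps, and asked why. This leads to a basic question: which method is fastest when every step from the starting point is counted?

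At singular roots, Newton's method has been analysed and accelerated by Decker, Keller and Kelley [7], Kelley and Suresh [8], Griewank [9], and Oberlin and Wright [10]. These results are local and require second-order regularity at the root. Doubly logarithmic bounds for special scalar equations were obtained by Renegar [11] and Ye [12]. Lower bounds on the error through the maximal local order are studied in [13], [14], and limits on the use of higher derivatives for fixed points in [15]. To our knowledge, the best possible speed on the class (1) had not been determined.

We call a *method with $k$ evaluations* any deterministic rule that chooses $k$ points of $\Omega$ one after another, receives at each the value of $F$ and all its existing derivatives, and then returns a point of $X$. Let $E_k(X,h)$ be the infimum, over these methods, of the worst error on $\mathcal K(X,h)$. In this paper we prove the following.

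- In $\ell_1$, Newton's method is exactly optimal: $E_k(\ell_1,h)=t^*-t_k$ (Theorem 4).
- In Hilbert spaces, and in all uniformly convex spaces of power type, $O(\log m)$ evaluations of $F$ and $F'$ give accuracy $2^{-m}$, uniformly in $h$ (Theorem 2). Newton's method needs $m$ in the worst case when $h=1/2$.
- In dimension $n$, for any norm, $O(n\log(2+m/n))$ evaluations suffice (Theorem 3).
- The order $\log m$ cannot be lowered in any space (Theorem 5).

The same method gives both upper bounds, and it uses neither the dimension nor the modulus of convexity.

## II. Derivation of the new iterative process

The extremal equation for $h=1/2$ is $F(t)=-\frac12(1-t)^2$. Here $L_k=1/2$, and a Newton correction with weight $V$ multiplies the error by $1-V/2$. The ideal weight is therefore $2$.

The weights (3) approach $2$ slowly. The numbers $\delta_p=2-V_p(1/2)$ satisfy $\delta_0=1/2$ and $1/\delta_{p+1}=1/\delta_p+1/(4-\delta_p)$, so $\delta_p\ge 3/(p+6)$. Every (Bp) thus converges only linearly on this equation. We use instead the recurrence

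$$W_0=1,\qquad W_{p+1}=2W_p-\tfrac12W_p^2,\qquad\text{that is,}\qquad W_p=2(1-\theta_p),\quad\theta_p=2^{-2^p}. \tag{4}$$

Its first two members are the weights of Newton and of Super Halley at $L=1/2$. A weight close to $2$ is unsafe for a general map, so we test each step against the path $F(x)=s^2F(0)$, $0\le s\le1$.

Let $\Omega_s$ be the closed ball with centre $0$ and radius $\min(t^*,1-s)$, and let $\pi_s$ be the radial retraction onto it. Define

$$d_s(y)=F'(y)^{-1}\big(F(y)-s^2F(0)\big),\qquad C_s(y)=\pi_s\big(y-d_s(y)\big).$$

**Method (W).** Start from $(y,s,p)=(0,1,0)$ and repeat the following cycle.

1. Put $\sigma=\theta_ps$.
2. If $p=0$, put $z=C_\sigma(y)$ and accept $z$.
3. If $p\ge1$, put
$$z=\pi_\sigma\big(y-W_pF'(y)^{-1}F(y)\big). \tag{5}$$
Accept $z$ if $\|d_\sigma(z)\|\le\theta_p\sigma$, and reject it otherwise.
4. After an acceptance, replace $(y,s,p)$ by $(C_\sigma^4(z),\sigma,p+1)$, where $C_\sigma^4$ is the fourth iterate of $C_\sigma$. After a rejection, only replace $p$ by $p-1$.

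A cycle uses at most five evaluations of $(F,F')$ and five linear solves. We call $p$ its *level*.

The square-root parameter is familiar from interior-point methods without strict complementarity [16]. Squaring the step ratio after a success, and taking its square root after a failure, is Abbott's device for refining real roots [17]. Our analysis shows that the path is nearly straight except at a few scales, a plan that goes back to Vavasis and Ye [18] for linear programming.

## III. Analysis of convergence

Throughout this section $F\in\mathcal K(X,h)$ and $b=2F(0)$, so $\|b\|\le1$.

For $x,y\in\Omega$, let $[x,y]$ be the mean of $F'$ over the segment joining $x$ and $y$. Then $F(x)-F(y)=[x,y]\,(x-y)$. By (1) we have $\|I-[x,y]\|\le(\|x\|+\|y\|)/2$. Hence, for $x\in\Omega_s$ and $y\in\Omega_\sigma$ with $s+\sigma>0$,

$$\|[x,y]^{-1}\|\le\frac2{s+\sigma},\qquad \|[x,y]-F'(x)\|\le\frac{\|x-y\|}2. \tag{6}$$

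In particular $\|F'(x)^{-1}\|\le1/s$ on $\Omega_s$ for $s>0$. So (W) is well defined, and it evaluates $F$ only in $\Omega$.

### A. Convergence in every Banach space

We begin with two lemmas.

**Lemma 1.** *For each $s\in[0,1]$ there is a unique $\xi(s)\in\Omega_s$ with $F(\xi(s))=s^2F(0)$. We have $\xi(1)=0$, $\xi(0)=\alpha$ and $\|\xi(s)-\xi(\sigma)\|\le|s-\sigma|$. Put $J(s)=F'(\xi(s))$. On $(0,1]$ the derivative $v=\xi'$ exists and satisfies*

$$J(s)v(s)=sb,\qquad\|v(s)\|\le1,\qquad\|v(s)-v(\sigma)\|\le\frac{2|s-\sigma|}{s}. \tag{7}$$

*Proof:* The case $s=1$ is trivial. For $s<1$, apply Kantorovich's theorem to $F-s^2F(0)$ with the constant $(1-s^2)h$. It gives a zero of norm at most
$$1-\sqrt{1-2h(1-s^2)}\le\min(t^*,1-s).$$
Uniqueness for $s>0$ follows from (6). Next,

$$\xi(s)-\xi(\sigma)=\tfrac12(s^2-\sigma^2)\,[\xi(s),\xi(\sigma)]^{-1}b .$$

With (6), this gives the Lipschitz bound. Letting $\sigma\to s$ gives the first two statements of (7). The third follows from

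$$v(s)-v(\sigma)=J(s)^{-1}\big((s-\sigma)b+(J(\sigma)-J(s))v(\sigma)\big).\qquad■$$

Let $0<\theta\le1/4$. We call $s\in(0,1]$ a *$\theta$-bend* if
$$\|v(\sigma)-v(s)\|>\theta^4\quad\text{for some }\sigma\in[\theta s,s].$$
A *$\theta$-chain* is a sequence of $\theta$-bends $s_1,s_2,\dots$ with $s_{i+1}\le\theta s_i$. The *bending number* $\nu(F)$ is the supremum of the lengths of $\theta$-chains, over all $\theta\in(0,1/4]$.

**Lemma 2.** *Every state of (W) satisfies $y\in\Omega_s$ and*

$$\|y-\xi(s)\|\le\theta_p^4s. \tag{8}$$

*If a cycle ends in a rejection, then $s$ is a $\theta_p$-bend.*

*Proof:* The inclusion holds by construction. The retraction $\pi_\sigma$ moves a point by exactly its distance to $\Omega_\sigma$, so it at most doubles the distance to $\xi(\sigma)$. Therefore (6) gives

$$\|C_\sigma(x)-\xi(\sigma)\|\le\|x-\xi(\sigma)\|^2/t\qquad(x\in\Omega_t,\ t>0). \tag{9}$$

The initial state satisfies (8), and a rejection preserves it. Consider a cycle that starts from (8), and write $\theta=\theta_p$, $e=z-\xi(\sigma)$ and $d=d_\sigma(z)$. Since $F'(z)d=[z,\xi(\sigma)]\,e$, (6) yields

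$$\|e\|\le\|d\|\Big(1+\frac{\|e\|}{2\sigma}\Big),\qquad \|d\|\le\|e\|\Big(1+\frac{\|e\|}{2\sigma}\Big). \tag{10}$$

If $p=0$, then $\|y-\xi(\sigma)\|\le\frac9{16}s$, and (9) gives $\|e\|\le\frac{81}{128}\sigma\le\theta^{1/2}\sigma$. If $p\ge1$ and $z$ is accepted, then $\theta\le1/4$, and (10) gives $\|e\|\le\frac87\theta\sigma\le\theta^{1/2}\sigma$. In both cases, four applications of (9) with $t=\sigma$ leave an error of at most $\theta^8\sigma=\theta_{p+1}^4\sigma$. This proves (8).

Now let $p\ge1$ and suppose that $s$ is not a $\theta$-bend. By (7),

$$F(y)=\tfrac s2J(s)v(s)+[y,\xi(s)]\,(y-\xi(s)).$$

Using (1), (6) and (8), we obtain

$$\big\|F'(y)^{-1}F(y)-\tfrac s2v(s)\big\|\le\big(\tfrac12+1+\tfrac12\theta^4\big)\|y-\xi(s)\|\le2\theta^4s .$$

So the argument of $\pi_\sigma$ in (5) lies within $5\theta^4s$ of $\xi(s)-(s-\sigma)v(s)$. As $s$ is not a bend, this last point lies within $\theta^4s$ of $\xi(\sigma)=\xi(s)-\int_\sigma^sv$. Hence

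$$\|e\|\le12\theta^4s=12\theta^3\sigma\le\tfrac34\theta\sigma .$$

By (10), $\|d\|\le\frac34\cdot\frac{35}{32}\,\theta\sigma<\theta\sigma$, and $z$ is accepted. ■

**Theorem 1.** *Let $F\in\mathcal K(X,h)$ and let $m\ge1$ be an integer. Method (W) reaches $s\le2^{-m}$ after at most $10m$ evaluations, and from then on $\|y-\alpha\|\le2^{1-m}$. If $\nu(F)\le\nu$ with $1\le\nu<\infty$, the number of evaluations is also at most*

$$80\,\nu\log_2(2+m/\nu). \tag{11}$$

*Proof:* Lemmas 1 and 2 give $\|y-\alpha\|\le2s$. We count the cycles until $s\le2^{-m}$ first holds. Each acceptance at least halves $s$, and there are no more rejections than acceptances. This gives at most $2m$ cycles.

Let $r_p$ be the number of rejections at level $p\ge1$. Before the first of them, and between any two of them, there is an acceptance at level $p-1$. That acceptance multiplies $s$ by $\theta_p^{1/2}=2^{-2^{p-1}}$. It follows that $r_p\le2^{1-p}m$. By Lemma 2 it also follows that the values of $s$ at the first, third, fifth, … of these rejections form a $\theta_p$-chain. So $r_p\le2\nu$.

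Put $\Lambda=\log_2(2+m/\nu)\ge1$. At most $\Lambda$ levels satisfy $2^{1-p}m\ge2\nu$. Over the other levels, the numbers $2^{1-p}m$ sum to at most $4\nu$. Thus $\sum_pr_p\le2\nu\Lambda+4\nu$.

The number of cycles is $2\sum_pr_p+P$, where $P$ is the final level. If $P\ge2$, an acceptance at level $P-2$ occurred before the last cycle, so $2^{P-2}<m$. In all cases $P\le2+\log_2m\le4\nu\Lambda$. There are therefore at most $16\nu\Lambda$ cycles, which gives (11). ■

It remains to bound the bending number.

### B. Hilbert spaces and uniformly convex spaces

The space $X$ is uniformly convex of power type if there are $r\ge2$ and $0<c<1$ such that

$$\big\|\tfrac12(u+w)\big\|\le1-c\|u-w\|^r\qquad(\|u\|,\|w\|\le1). \tag{12}$$

By the parallelogram law, Hilbert spaces satisfy (12) with $r=2$ and $c=1/8$. For $1<q<\infty$, the spaces $L_q$ satisfy it with $r=\max(2,q)$ and a constant $c$ depending only on $q$ [19].

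**Theorem 2.** *If $X$ satisfies (12), then every $F\in\mathcal K(X,h)$ has*
$$\nu(F)\le8r+9+\log_2(1/c).$$
*In particular, (11) holds with $\nu=28$ in every Hilbert space.*

*Proof:* Let $\tau=1-\|\alpha\|$. We show that all bends lie near the single scale $\tau$.

Choose a functional $\varphi$ of norm one with $\varphi(-\alpha)=\|\alpha\|$, and put $\chi=1-\varphi(v)\ge0$. Since $\int_0^1v=-\alpha$, we have $\int_0^1\chi=\tau$. By (12),

$$c\|v(s)-v(\sigma)\|^r\le\tfrac12\big(\chi(s)+\chi(\sigma)\big).$$

Let $s$ be a $\theta$-bend and put $\delta=c\theta^{4r}$. Then $\chi(\sigma)>\delta$ for some $\sigma\in[\theta s,s]$. By (7), $\chi\ge\delta/2$ on $[(1-\delta/4)\sigma,\sigma]$. Hence

$$\tau\ge\delta^2\sigma/8\ge c^2\theta^{8r+1}s/8 .$$

In particular, there are no bends if $\tau=0$.

If $\tau>0$, then for every $\sigma\in(0,1]$ we have $1-\|\xi(\sigma)\|\ge\max(\sigma,\tau-\sigma)\ge\tau/2$. So $\|J(\sigma)^{-1}\|\le2/\tau$ and $\|v(\sigma)\|\le2\sigma/\tau$. A bend therefore satisfies $\theta^4<4s/\tau$.

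All $\theta$-bends thus lie in the interval

$$\tfrac14\theta^4\tau<s\le8c^{-2}\theta^{-8r-1}\tau .$$

A chain of length $l$ must then satisfy $\theta^{1-l}<32c^{-2}\theta^{-8r-5}$. Since $\theta\le1/4$, this gives $l<8r+8.5+\log_2(1/c)$. ■

### C. Finite-dimensional spaces and Fredholm derivatives

We now drop all assumptions on the norm. Let $M=F'(\alpha)$. Since $\|I-M\|\le1$, the operators

$$R_\lambda=\lambda(\lambda I+M)^{-1},\qquad T_\lambda=I-R_\lambda=\lambda^{-1}R_\lambda M\qquad(\lambda>0)$$

satisfy

$$\|R_\lambda\|\le1,\qquad\|T_\lambda u\|\le\min\big(2\|u\|,\ \|Mu\|/\lambda\big). \tag{13}$$

The next lemma compares the tangent $v(s)$ with a vector that does not depend on $s$. The idea behind it is the classical fact that the identity is an extreme point of the unit ball of a Banach algebra [20].

**Lemma 3.** *For $0<\lambda\le s\le1$ we have $\|Mv(s)\|\le2s$ and*

$$\|v(s)-R_\lambda b\|\le4\|T_\lambda v(s)\|+2\sqrt{\lambda/s}. \tag{14}$$

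*Proof:* Write $R$, $T$, $v$ for $R_\lambda$, $T_\lambda$, $v(s)$. By (1) and Lemma 1,

$$J(s)=M+sA=I-D,\qquad\text{with}\qquad\|A\|\le1,\quad\|D\|\le1-s .$$

Then (7) reads $Mv=s(b-Av)$, which gives the first claim.

Complexify $X$ with the norm $\|x+iy\|=\max_t\|x\cos t-y\sin t\|$, which preserves the norms of real operators. For complex $\zeta$, put

$$S(\zeta)=\lambda I+M+s\zeta(I-A)=(1+\lambda+s\zeta)I-\big(D+s(1+\zeta)A\big).$$

Since $|1+\zeta|\le1+\operatorname{Re}\zeta+|\zeta|^2/2$, we have

$$|1+\lambda+s\zeta|-\|D+s(1+\zeta)A\|\ge\lambda-s|\zeta|^2/2 .$$

So on the disc $|\zeta|\le\sqrt{\lambda/s}$, the inverse $S(\zeta)^{-1}$ is holomorphic and has norm at most $2/\lambda$. Its derivative at $0$ is $-s\lambda^{-2}R(I-A)R$. Cauchy's estimate gives

$$\|R(I-A)R\|\le2\sqrt{\lambda/s}.$$

Finally, $b=Av+Mv/s$ and $v=Rv+Tv$ yield

$$v-Rb=Tv+R(I-A)Tv-\frac\lambda sTv+R(I-A)Rv ,$$

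and (14) follows. ■

**Theorem 3.** *Let $F\in\mathcal K(X,h)$. Suppose that $\|F'(\alpha)u\|\ge\kappa\|u\|$ for all $u$ in a subspace $Y$ of finite codimension $n$, where $0<\kappa\le1$. Then*

$$\nu(F)\le40(n+1)+\lceil\log_4(1/\kappa)\rceil .$$

*In particular, if $\dim X=n$, then (11) holds with $\nu=40(n+1)$ for every norm and every $F\in\mathcal K(X,h)$.*

*Proof:* The last statement is the case $Y=\{0\}$, $\kappa=1$.

Suppose that a longer $\theta$-chain exists, and put $\rho=\theta^{20}$. Keep its terms with indices $1+\lceil\log_4(1/\kappa)\rceil+40i$, for $i=1,\dots,n+1$. We obtain $\theta$-bends $s_1,\dots,s_{n+1}$ with

$$s_1\le\kappa\rho^2,\qquad s_{i+1}\le\rho^2s_i .$$

Put $\lambda_i=\theta^{12}s_i$ and $T_i=T_{\lambda_i}$. As $s_i$ is a bend, some $\sigma\in[\theta s_i,s_i]$ satisfies $\|v(\sigma)-R_{\lambda_i}b\|>\theta^4/2$. For this $\sigma$ we have $2\sqrt{\lambda_i/\sigma}\le2\theta^{11/2}\le\theta^4/4$. By Lemma 3, the vector $v_i=v(\sigma)$ satisfies

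$$\|v_i\|\le1,\qquad\|Mv_i\|\le2s_i,\qquad\|T_iv_i\|>\theta^4/16\ge\theta^6. \tag{15}$$

There are scalars $a_i$, not all zero, such that $u=\sum a_iv_i$ lies in $Y$. Choose $j$ maximizing $|a_j|\sqrt{s_j}$, and scale so that $a_j=1$. Then $|a_i|\le\sqrt{s_j/s_i}$ for all $i$. Since $u\in Y$,

$$\|T_ju\|\le2\|u\|\le\frac2\kappa\|Mu\|\le\frac4\kappa\sum_i\sqrt{s_is_j}\le8\rho^2 .$$

For $i\ne j$, (13) and (15) give

$$|a_i|\,\|T_jv_i\|\le2\sqrt{s_j/s_i}\,\min\big(1,\theta^{-12}s_i/s_j\big)\le2\theta^{-12}\rho^{|i-j|}.$$

Summing these bounds, we find

$$\|T_jv_j\|\le8\rho^2+8\theta^{-12}\rho=8\theta^{40}+8\theta^8<\theta^6 .$$

This contradicts (15). ■

Every Fredholm operator is bounded below on a subspace of finite codimension. So (W) needs only $O(\log m)$ evaluations whenever $F'(\alpha)$ is Fredholm, in any Banach space, with a constant depending on $F$. This covers integral equations in $\mathcal K(X,h)$ for which $I-F'(\alpha)$ is compact.

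## IV. Optimality

### A. Newton's method is optimal in $\ell_1$

We now show that some hypothesis on the space or on $F'(\alpha)$ is necessary. Let $\ell_1^n$ denote $\mathbb R^n$ with the sum norm.

**Theorem 4.** *For every $0<h\le1/2$ and every $k\ge0$,*

$$E_k(\ell_1,h)=\lim_{n\to\infty}E_k(\ell_1^n,h)=t^*-t_k .$$

*The lower bound is already forced by maps of class $C^\infty$.*

The construction places the successive increments of (2) in separate blocks of coordinates. This imitates the splitting of Newton's iterates by the Strahler number of trees [21]. The position of each increment inside its block is then hidden by a resisting oracle, in the manner of [22].

*Proof:* Newton's method gives $E_k(X,h)\le t^*-t_k$ in every space. We prove the lower bound.

*The maps.* Fix an integer $N\ge k$, a number $\eta>0$, and an integer $\Gamma>2(k+1)/\eta$. Let $X=\ell_1$, or $X=\ell_1^n$ with $n\ge(N+1)(\Gamma+1)$. Name some of the basis vectors $e_{j,\gamma}$, with *block* $0\le j\le N$ and *label* $0\le\gamma\le\Gamma$. Define a symmetric bilinear map by

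$$Q(e_{i,\beta},e_{j,\gamma})=e_{j,\gamma}\quad(i<j),\qquad Q(e_{j,\beta},e_{j,\gamma})=e_{j+1,0}\quad(j<N),$$

with $Q=0$ on the remaining pairs of basis vectors.

Take $g\in C^\infty(\mathbb R)$ with $g=0$ on $(-\infty,\eta]$, $0\le g''\le1$, and $g''=1$ on $[2\eta,\infty)$. Then

$$\tfrac12\max(a-2\eta,0)^2\le g(a)\le\tfrac12a^2. \tag{16}$$

For labels $\gamma_0,\dots,\gamma_N\in\{1,\dots,\Gamma\}$, set

$$F(x)=x-he_{0,\gamma_0}-\tfrac12Q(x,x)-\sum_{j=0}^{N-1}g(x_{j,\gamma_j})\big(e_{j+1,\gamma_{j+1}}-e_{j+1,0}\big). \tag{17}$$

On each pair of basis vectors, $-F''(x)$ is either zero or a convex combination of basis vectors. Hence $\|F''(x)\|\le1$. Also $F'(0)=I$ and $\|F(0)\|=h$, so $F\in\mathcal K(X,h)$.

*The root.* Let $\mu_j$ be the sum of the coordinates of $\alpha$ in block $j$. Summing the equations $F(\alpha)=0$ over a block cancels the terms in $g$ and gives

$$\mu_0=h,\qquad(1-\mu_0-\dots-\mu_{j-1})\,\mu_j=\tfrac12\mu_{j-1}^2 .$$

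By (2), $\mu_j=t_{j+1}-t_j$. The coordinates $a_j=\alpha_{j,\gamma_j}$ therefore satisfy

$$a_0=h,\qquad(1-t_j)\,a_j=g(a_{j-1}).$$

They do not depend on the labels. By (16) and induction on $j$, $a_j\to t_{j+1}-t_j$ as $\eta\to0$.

*The adversary.* Take any method with $k$ evaluations. Let $y_1,\dots,y_k$ be its evaluation points and $y_{k+1}$ its output.

Once $y_i$ has been named, for $i\le k$, choose $\gamma_{i-1}$ so that the coordinate $(i-1,\gamma_{i-1})$ of each of $y_1,\dots,y_i$ has modulus less than $\eta$. This is possible by the choice of $\Gamma$, because a point of norm at most $2$ has at most $2/\eta$ coordinates of modulus at least $\eta$. Answer the evaluation using (17) with the sum restricted to $j\le i-2$. This involves only labels already chosen.

After the output, choose $\gamma_k,\dots,\gamma_N$ in the same way. Use the points $y_1,\dots,y_k$, and also $y_{k+1}$ if $\|y_{k+1}\|\le2$.

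For $j\ge i-1$, the $j$-th term of the sum in (17) vanishes in a neighbourhood of $y_i$. So all the answers, with derivatives of every order, are correct for the final map.

If $\|y_{k+1}\|>2$, the error exceeds $1\ge t^*$. Otherwise,

$$\|y_{k+1}-\alpha\|\ge\sum_{j=k}^N(a_j-\eta).$$

The right side tends to $t_{N+1}-t_k$ as $\eta\to0$. Letting $N\to\infty$ completes the proof. ■

The third derivatives of the maps (17) are not bounded uniformly in $\eta$. Theorem 4 concerns the class (1), and makes no claim about subclasses with a fixed bound on $F'''$.

### B. The doubly logarithmic order is optimal

The next bound uses the standard perturbation argument of the theory of maximal order [13].

**Theorem 5.** *For every $X\ne\{0\}$, every $0<h\le1/2$ and every $k\ge0$,*
$$E_k(X,h)\ge(h/8)^{2^{k+1}}.$$

*Proof:* Take a vector $u$ and a functional $\varphi$ with $\|u\|=\|\varphi\|=\varphi(u)=1$. Let $\psi$ be smooth, with $\psi(0)=h$, $\psi'(0)=0$ and $|\psi''|\le1$. Then $F(x)=x-\psi(\varphi(x))u$ belongs to $\mathcal K(X,h)$. Its root is $au$, where $a$ is the unique fixed point of $\psi$ in $[-1,1]$.

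Let $\beta$ be smooth, with compact support in $(-1,1)$, equal to $1$ on $[-\frac14,\frac14]$, and with $|\beta''|\le8$. It is obtained by mollifying a piecewise quadratic function whose transitions have length $1/\sqrt2<3/4$.

Start with $\psi_0\equiv h$ and $a_0=\rho_0=h$. Suppose that $\psi_i\equiv a_i$ on $I_i=(a_i-\rho_i,a_i+\rho_i)$. Let $y_{i+1}$ be the next point named by the method, the output counting as $y_{k+1}$. Put

$$\rho_{i+1}=\rho_i^2/8,\qquad a_{i+1}=a_i\pm\rho_{i+1},\qquad\psi_{i+1}(t)=\psi_i(t)\pm\rho_{i+1}\,\beta\big((t-a_i)/\rho_i\big).$$

The two possible intervals $I_{i+1}$ are disjoint. Choose the sign so that $\varphi(y_{i+1})\notin I_{i+1}$, and answer with $\psi_{i+1}$.

Then $|\psi_{i+1}''|\le1$, and $\psi_{i+1}\equiv a_{i+1}$ on $I_{i+1}\subset I_i\subset(0,1)$. All later changes have compact support in $I_{i+1}$, so the answers remain correct. For the final map $\psi_{k+1}$, the error is at least
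$$|\varphi(y_{k+1})-a_{k+1}|\ge\rho_{k+1}=8(h/8)^{2^{k+1}}.\qquad■$$

## V. Comparison with other methods

Table I collects the consequences of Theorems 1–5 at $h=1/2$, as $m\to\infty$. Newton's count is attained in every space by $F(x)=x-\frac12(1+\varphi(x)^2)u$, with $u$ and $\varphi$ as above.

**Table I: Worst-case number of evaluations for accuracy $2^{-m}$ on $\mathcal K(X,1/2)$.**

| Space | Newton | Method (W) | Best possible |
|---|---|---|---|
| Hilbert, any dimension | $m$ | $O(\log m)$ | $\Theta(\log m)$ |
| $L_q$, fixed $1<q<\infty$ | $m$ | $O(\log m)$ | $\Theta(\log m)$ |
| Dimension $n$, any norm | $m$ | $O(n\log(2+m/n))$ | $\Theta(\log m)$ for fixed $n$ |
| $\ell_1$ | $m$ | $O(m)$ | exactly $m$ |

Table II concerns the single equation $F(t)=-\frac12(1-t)^2$. Newton's method, Super Halley's method and (B1) multiply the error by $1/2$, $1/4$ and $7/32$ at each step. The path is straight, which is the most favourable case for (W). No cycle is rejected, and after $k$ cycles the error is at most $2^{2-2^k}$. The entries come from these formulas, not from machine experiments.

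**Table II: Evaluation points needed for accuracy $2^{-m}$ on the extremal equation.**

| $m$ | Newton | Super Halley | (B1) | (W), at most |
|---|---|---|---|---|
| $50$ | 50 | 25 | 23 | 30 |
| $10^3$ | 1000 | 500 | 457 | 50 |
| $10^6$ | 1000000 | 500000 | 456071 | 100 |

The constants in Theorems 1–3 have not been optimized. As they stand, the worst-case guarantees improve on Newton's only at very high precision.

## VI. Conclusion

In this paper we have studied the best possible speed of deterministic methods under Kantorovich's hypotheses. Over all Banach spaces, Kantorovich's error bound for Newton's method is exactly the minimax error, and no method of higher order improves it. In Hilbert spaces, in uniformly convex spaces of power type, and in each fixed finite dimension, the linear convergence at $h=1/2$ can be avoided. There the recurrent weights (4), with an acceptance test, attain the optimal order $\log\log(1/\varepsilon)$.

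Theorem 4 shows that, for general norms, the constant must grow with the dimension. Its exact rate of growth remains open, as does the optimal speed on the whole class $\mathcal K(C[0,1],1/2)$.
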